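# How Many Human Inputs Does Robust Off-Policy Evaluation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) can guard against dataset shift without undue pessimism when a domain expert identifies the features that may shift. Existing methods take this set as given, which amounts to asking the expert about all $d$ features. In this work, we treat the expert's answers as the scarce resource. We ask how many yes/no questions determine the robust value of a policy to within $\varepsilon$, when at most $k$ features shift and likelihood ratios are bounded by $1/\alpha$. For independent features we find the answer up to constant factors, and it does not depend on $d$. In contextual bandits, a fixed questionnaire of size $\Theta(k(1-\alpha)/(\alpha\varepsilon^2))$ is optimal. In Markov decision processes with discount factor $\gamma$, the answer is $\Theta(k\,\varepsilon^{-\max\{2,\ \log\alpha/\log\gamma\}})$, with an extra factor $\log^2(1/\varepsilon)$ exactly when $\alpha=\gamma^2$. Here the questions must be chosen adaptively, since fixed questionnaires can be superpolynomially longer. For dependent features, the cost is multiplied by a redundancy parameter, and our bounds match up to a factor $O(\log^2 2k)$.

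## 1 Introduction

A policy that is evaluated on data from one hospital is often deployed in another. Robust OPE accounts for this by reporting the worst value over a set of plausible environments. Singh, Joshi, Doshi-Velez and Lakkaraju [1] observed that real shifts tend to involve only some of the features, for example 4 of 28 in their loan data. Their framework, ROPE, lets a human name the shifting features and takes the worst case over shifts of these alone.

This input is costly. Deciding whether one laboratory measurement will behave differently at a new site takes an expert's time, and a health record contains thousands of measurements. We would like to ask only about the features that matter for the policy at hand.

It is not obvious that there are few such features. When the outcome is the parity of two features, neither matters alone, so ranking features one at a time fails. Markov decision processes (MDPs) add two further difficulties. Shifts compound over time and can steer the process into states that are nominally rare. Moreover, each answer of "yes" changes the robust value function, and this can make previously irrelevant features important.

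In this work, we determine how many questions are needed. Our contributions are as follows.

- For contextual bandits with independent features, we give an optimal questionnaire whose length does not depend on the number of features (Theorem 1).
- For MDPs, we show that a simple adaptive rule is optimal, and that its cost undergoes a phase transition at $\alpha=\gamma^2$. The same rule is nearly optimal for dependent features (Theorem 2 and Corollary 1).
- We prove a superpolynomial separation between adaptive and non-adaptive questioning in MDPs (Theorem 3).
- We give a randomized rule that needs no prior bound on the number of shifting features (Theorem 4).

## 2 Related work

**Robust evaluation with human inputs.** Worst-case performance under shifts of chosen covariates has been studied in supervised learning [2, 3, 4] and in OPE [1]. Robust dynamic programming is developed in [5], and [6] treats factored models. These works take the structure of the uncertainty set as an input. To our knowledge, no bound below $d$ was known on the number of answers needed to evaluate the ROPE value.

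**Querying for robust decisions.** The closest work in spirit is by Zhang, Durfee and Singh [7]. Their agent asks a user which state features *it* may change, and selects queries by minimax regret. Other work elicits rewards [8], chooses which uncertain parameters to observe [9], or certifies robust decisions from noisy projections [10]. Our queries instead concern which features *nature* may change, and our results are matching bounds on their number.

**Techniques.** The bandit upper bound is a direct use of the energy increment method [11, 12]. Querying a block of variables that could change the output is a standard idea in decision tree complexity [13]. In MDPs the usual increment argument fails, because the function being approximated changes with the answers. We repair it with the dual form of Doob's inequality [14], and we handle dependence with a dyadic decomposition in the style of Rademacher and Menshov. Lemma 2 is a variant of the simulation lemma [15]. Theorem 4 borrows spectral sampling from junta learning [16]. The example for Theorem 3 is related to addressing functions, which separate decision trees from juntas [17].

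## 3 Preliminaries

**Notation.** The feature vector $X=(X_1,\dots,X_d)$ takes finitely many values and has nominal law $P$. For $Z\subseteq[d]$, write $E_Zf=\mathbb E_P[f\mid X_Z]$, and let $\|\cdot\|$ be the $L^2(P)$ norm. If the features are independent, then $E_ZE_J=E_{Z\cap J}$. In that case every $f$ has an orthogonal (Hoeffding) decomposition $f=\sum_{T\subseteq[d]}f_T$ with $E_Zf=\sum_{T\subseteq Z}f_T$.

### 3.1 Subcovariate shifts

Fix $\alpha\in(0,1)$. Following [1], a shift on $Z$ multiplies the probabilities of $X_Z$ by at most $1/\alpha$ and preserves the conditional law of the remaining features. Thus the shifted laws are $wP$ with $w$ in

$$\mathcal W_Z=\{w:\ w\text{ is a function of }X_Z,\ \ 0\le w\le 1/\alpha,\ \ \mathbb E_Pw=1\}.$$

The worst-case expectation of $f$ is $\rho_Z(f)=\min_{w\in\mathcal W_Z}\mathbb E_P[wf]$.

### 3.2 Contextual bandits

Let $f(x)\in[0,1]$ be the mean outcome of the target policy in context $x$. The robust value is $R(Z)=\rho_Z(f)$.

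### 3.3 Markov decision processes

States are feature vectors, the action set is finite, rewards lie in $[0,1]$, and $\gamma\in(0,1)$. Let $\pi$ be the target policy and $\mu$ the initial law. Write $\rho_Z^{s,a}$ for $\rho_Z$ under the next-state law $P(\cdot\mid s,a)$. The normalized robust value function solves

$$V^Z(s)=\sum_a\pi(a\mid s)\big[(1-\gamma)\,r(s,a)+\gamma\,\rho_Z^{s,a}(V^Z)\big],$$

and we set $R(Z)=\mathbb E_\mu V^Z$. The right side is a monotone contraction [5]. Hence $V^Z$ is unique, takes values in $[0,1]$, and satisfies $V^C\ge V^Z$ whenever $C\subseteq Z$. We say that an MDP has independent features if every $P(\cdot\mid s,a)$ is a product law.

## 4 Our Framework

**Assumption 1 (Expert input).** The set $Z$ of shifting features is unknown to the evaluator. For any feature $i$, the expert truthfully answers the question "is $i\in Z$?".

The evaluator knows the policy and the nominal model. Remark 1 covers estimated models.

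A *dialogue* is a deterministic rule that chooses each question using the earlier answers and finally outputs a number. A *questionnaire* is a dialogue whose questions do not depend on the answers. A dialogue is *$(k,\varepsilon)$-accurate* if its output is within $\varepsilon$ of $R(Z)$ whenever $|Z|\le k$. Its *cost* is the largest number of questions it asks over such $Z$.

Some control on dependence is necessary. If all features are copies of a single bit that determines the outcome, then all $d$ may have to be asked about, even for $k=1$.

**Definition 1 (Redundancy).** A law has redundancy at most $\kappa$ if, for every $f$, every $C\subseteq[d]$ and all pairwise disjoint $B_1,\dots,B_L\subseteq[d]$,

$$\sum_{l=1}^L\|(E_{C\cup B_l}-E_C)f\|^2\le\kappa\|f\|^2 .$$

An MDP has redundancy at most $\kappa$ if every $P(\cdot\mid s,a)$ does.

Independent features have redundancy at most $1$, and $\kappa$ copies of each of several independent variables have redundancy at most $\kappa$. If any two disjoint groups of features have maximal correlation at most $\beta<1$, conditionally on any third group, then the redundancy is at most $(1+\beta)/(1-\beta)$. Appendix E verifies these examples.

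### 4.1 Questioning the expert in contextual bandits

**Algorithm 1 (Questionnaire for bandits).**

1. Set $J=\emptyset$ and $\eta=\varepsilon\sqrt{\alpha/(1-\alpha)}$.
2. While some $B$ with $|B|\le k$ has $\|(E_{J\cup B}-E_J)f\|>\eta$, add $B$ to $J$.
3. Ask about every feature in $J$, and return $R(Z\cap J)$.

**Theorem 1 (Bandits).** *For independent features, Algorithm 1 is $(k,\varepsilon)$-accurate and has cost at most $\frac{k(1-\alpha)}{4\alpha\varepsilon^2}$. If $\varepsilon\le(1-\alpha)/6$, there is a bandit with independent features on which every $(k,\varepsilon)$-accurate dialogue has cost at least $\frac{k(1-\alpha)}{768\,\alpha\varepsilon^2}$.*

Thus adaptivity gains at most a constant factor in the worst case.

### 4.2 Questioning the expert in MDPs

In MDPs we keep asking about any small block of features that could still change the answer.

**Algorithm 2 (Dialogue for MDPs).**

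1. Set $J=\emptyset$ (features asked about) and $C=\emptyset$ (features confirmed to shift).
2. While some $B\subseteq[d]\setminus J$ with $|B|\le k$ has $R(C)-R(C\cup B)>\varepsilon$, ask about every feature in $B$, add $B$ to $J$, and add $B\cap Z$ to $C$.
3. Return $R(C)$.

Taking $B=Z\setminus J$ at termination shows that

$$R(C)-\varepsilon\le R(Z)\le R(C)\qquad\text{whenever }|Z\setminus J|\le k.$$

So the algorithm is $(k,\varepsilon)$-accurate on every MDP, and $R(C)-\varepsilon$ is a certified lower bound on the robust value. The issue is how soon it stops. This is governed by

$$\Psi(m)=\sum_{t\ge1}\gamma^t\min\{1,(m\alpha^t)^{-1/2}\}.$$

**Theorem 2 (MDPs).** *Let $k,m,\kappa$ be positive integers.*

*(a) Suppose $\varepsilon\ge\Psi(m)$. However its blocks are chosen, Algorithm 2 has cost at most $4km$ if the features are independent. It has cost at most $9\kappa km\lceil\log_24k\rceil^2$ if the redundancy is at most $\kappa$.*

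*(b) Suppose $\varepsilon\le(1-\gamma)(1-\alpha)\Psi(m)/16$. There is a single-action MDP of redundancy at most $\kappa$, with independent features if $\kappa=1$, on which every $(k,\varepsilon)$-accurate dialogue has cost greater than $\kappa km$.*

*(c) For $\varepsilon$ as in (b) and $k=1$, there is such an MDP on which even randomized dialogues with success probability $2/3$ need more than $\kappa m/4$ questions.*

**Corollary 1 (Phase transition).** *Fix $\alpha$ and $\gamma$, and let $\varepsilon$ be sufficiently small. Up to constants depending only on $\alpha$ and $\gamma$, the optimal cost in the worst case over MDPs with independent features is*

$$N(k,\varepsilon)=\begin{cases}k\,\varepsilon^{-2}&\text{if }\alpha>\gamma^2,\\ k\,\varepsilon^{-2}\log^2(1/\varepsilon)&\text{if }\alpha=\gamma^2,\\ k\,\varepsilon^{-\log\alpha/\log\gamma}&\text{if }\alpha<\gamma^2.\end{cases}$$

*Over MDPs of redundancy at most $\kappa$, it lies between $\kappa N(k,\varepsilon)$ and $\kappa N(k,\varepsilon)\log^2(2k)$, again up to such constants.*

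Intuitively, $t$ steps of shift can magnify an effect of small nominal $L^2$ norm by $\alpha^{-t/2}$, while discounting shrinks it by $\gamma^t$. When discounting wins, an MDP needs the same order of questions as a bandit. Otherwise the exponent grows with the horizon.

Unlike in bandits, it is essential to react to the answers.

**Theorem 3 (Questionnaires fail in MDPs).** *Let $\lambda=\min\{\frac12,\frac{1-\alpha}{2\alpha}\}$. Suppose $1\le t<k$ and $2\varepsilon<(\gamma\lambda)^{t+1}$. There is a single-action MDP with independent features on which every $(k,\varepsilon)$-accurate questionnaire has cost at least $\lfloor(k-1)/t\rfloor^t$.*

For example, at $\varepsilon=1/k$ a dialogue needs $k^{O(1)}$ questions, whereas a questionnaire can need $k^{\Omega(\log k)}$.

With randomization, the evaluator need not know $k$.

**Theorem 4 (Unknown sparsity).** *Suppose the features are independent, and let $m\ge1$ and $\zeta\in(0,1)$. There is a randomized dialogue that, for every $Z$, outputs $R(Z)$ to within $\Psi(m)$ with probability at least $1-\zeta$. It asks at most $(|Z|+1)\lceil m\log((|Z|+2)^2/\zeta)\rceil$ questions.*

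**Remark 1 (Estimated models).** Suppose logged data give a model with rewards in $[0,1]$, reward error at most $\epsilon_r$, and $\ell_1$ transition error at most $\epsilon_P$, at every $(s,a)$. Put $\varepsilon'=\epsilon_r+\gamma\epsilon_P/(\alpha(1-\gamma))$. Running Algorithm 2 on this model with threshold $\varepsilon+2\varepsilon'$ gives error at most $\varepsilon+3\varepsilon'$. The cost still obeys Theorem 2(a), with the redundancy of the true model (Appendix E).

## 5 Hard Environments

We now describe the domains behind the lower bounds. They are analyzed in Appendix D. Below, $c(q)$ denotes a mode of $\mathrm{Bin}(m-1,q)$.

**Threshold domain.** For $k\ge2$, there are $2(k-1)$ groups of $m$ Bernoulli$(\alpha)$ bits, and one further feature, the *address*, which selects a group uniformly. All features are independent. The outcome is $1$ if the addressed group contains at most $c(\alpha)$ ones, and $0$ otherwise. For $k=1$, there is one group and no address.

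**Survival domain.** The features are a clock, an address, and $2k$ groups of $m$ bits. Each bit is stored in $\kappa$ copies that are updated together. The address is uniform at time $0$ and never changes. All bits start at $1$. At each step, every bit equal to $1$ independently survives with probability $\alpha$ and otherwise becomes $0$ forever. At time $t\in\{1,\dots,H\}$, the reward is $1$ if the addressed group has at most $c(\alpha^t)$ survivors. All other rewards are $0$, and the clock stops at $H+1$.

A shift on one bit can keep that bit alive forever. At time $t$ it is then one of only about $m\alpha^t$ survivors, so it changes the reward with probability of order $\min\{1,(m\alpha^t)^{-1/2}\}$. This produces the $t$-th term of $\Psi(m)$.

**Multiplexer domain.** Let $n=\lfloor(k-1)/t\rfloor$. The features are a clock, leaf bits $y_u$ for $u\in[n]^t$, and selector bits $x_{j,i}$ for $j\in[t]$ and $0\le i\le n$. Each bit starts at $0$, is drawn uniformly and independently at one designated step, and is then frozen. The leaves are drawn at step $1$, and the bits $x_{j,\cdot}$ at step $t+2-j$. Define tables $b_j:[n]^j\to\{0,1\}$ by $b_t(u)=y_u$ and

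$$b_{j-1}(u')=x_{j,0}\oplus\bigoplus_{i\in[n]:\ b_j(u',i)=0}x_{j,i}.$$

The reward is $0$ before time $t+1$. From then on, the clock stops and the reward is $1-b_0$. Which leaf matters depends on which selectors do *not* shift.

## 6 Conclusions and Future Work

We have shown that the amount of human input needed for robust OPE is controlled by the sparsity of the shift, the redundancy of the features, and the ratio $\log\alpha/\log\gamma$. The number of features plays no further role.

Three gaps remain. Our MDP bounds are not tight in their dependence on $1-\gamma$ and $1-\alpha$. We do not know whether the factor $\log^2 2k$ for dependent features is necessary. Finally, we have shown that randomization cannot improve the dependence on $\varepsilon$, but it might reduce the product $km$ to something closer to $k+m$.

**Broader implications.** Our algorithms spend computation to save an expert's time, and a round of Algorithm 2 may examine order $d^k$ blocks. Its certificate relies on truthful answers and on at most $k$ unasked features shifting. When shifts are strong and horizons are long, the lower bound shows that no short interview can certify every policy.

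## Appendix A. Comparing two sets of shifting features

**Lemma 1 (One step).** *Let $C\subseteq Z$, $w\in\mathcal W_Z$ and $h=(E_C-E_Z)f$. Then*

$$\rho_C(f)\le\mathbb E[wf]+\mathbb E[wh],\qquad \mathbb E[wh]\le\sqrt{(1-\alpha)/\alpha}\,\|h\|.$$

*Proof.* Since $E_Cw\in\mathcal W_C$ and $w$ is a function of $X_Z$,

$$\rho_C(f)\le\mathbb E[(E_Cw)f]=\mathbb E[wE_Cf]=\mathbb E[wf]+\mathbb E[wh].$$

For the second claim, use $\mathbb Eh=0$, $\mathbb E(w-1)^2\le1/\alpha-1$ and Cauchy–Schwarz. ∎

**Notation for MDPs.** Given $m$, let $\tau$ be the largest integer with $m\alpha^\tau\ge1$, and let $W=\sum_{t=1}^\tau\gamma^t\alpha^{-t/2}$. Then

$$\Psi(m)=\frac W{\sqrt m}+\frac{\gamma^{\tau+1}}{1-\gamma}.\tag{1}$$

Let $P_t$ be the nominal law of $(s_{t-1},a_{t-1},s_t)$ under $\mu$ and $\pi$. If $\tau\ge1$, define the probability measure

$$\nu=\frac1W\sum_{t=1}^\tau\gamma^t\alpha^{-t/2}P_t$$

on triples $(s,a,s')$. Under $\nu$, the conditional law of $s'$ given $(s,a)$ is $P(\cdot\mid s,a)$.

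For MDPs, $E_Z$ denotes conditional expectation given $(s,a,s'_Z)$, norms are in $L^2(\nu)$, and value functions are evaluated at $s'$. The identities for independent features and the inequality in Definition 1 hold for each $(s,a)$, so they also hold under $\nu$.

**Lemma 2 (Many steps).** *If $C\subseteq Z$ and $R(C)-R(Z)>\Psi(m)$, then $\tau\ge1$ and $\|(E_Z-E_C)V^C\|^2>1/m$.*

*Proof.* Put $D=V^C-V^Z$ and $h=(E_C-E_Z)V^C$. The Bellman equations give $0\le D\le\gamma$. If $\tau=0$, then $\Psi(m)\ge\gamma$, contradicting the hypothesis.

Let $w^{s,a}$ attain $\rho_Z^{s,a}(V^Z)$, and let $Q(s'\mid s,a)=w^{s,a}(s')P(s'\mid s,a)$. Subtracting the Bellman equations and applying Lemma 1 to $V^C$ gives

$$D(s)\le\gamma\,\mathbb E_{\pi,Q}\big[h(s,a,s')+D(s')\mid s\big].$$

Iterating $\tau$ times,

$$R(C)-R(Z)\le\sum_{t=1}^\tau\gamma^t\,\mathbb E_Q\,h(s_{t-1},a_{t-1},s_t)+\gamma^{\tau+1}.$$

The likelihood ratio of the first $t$ transitions has nominal mean $1$ and is at most $\alpha^{-t}$. Its second moment is therefore at most $\alpha^{-t}$. By Cauchy–Schwarz and then Jensen's inequality, the sum is at most

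$$\sum_{t=1}^\tau\gamma^t\alpha^{-t/2}\|h\|_{L^2(P_t)}\le W\|h\|.$$

Comparing with (1) gives $\|h\|>1/\sqrt m$. ∎

## Appendix B. Proof of Theorem 1: upper bound

The successive increments $(E_{J\cup B}-E_J)f$ in Algorithm 1 are orthogonal, and their squared norms sum to at most $\operatorname{Var}f\le1/4$. Hence there are at most $1/(4\eta^2)$ rounds, each adding at most $k$ features. This gives the cost bound.

Now let $|Z|\le k$ and $C=Z\cap J$. By independence,

$$E_Z-E_C=E_Z(E_{J\cup Z}-E_J).$$

The stopping rule therefore gives $\|(E_Z-E_C)f\|\le\eta$. Applying Lemma 1 to the minimizer for $\rho_Z(f)$ yields $0\le R(C)-R(Z)\le\varepsilon$. ∎

## Appendix C. Proof of Theorem 2(a)

The following lemma replaces the bound on $\operatorname{Var}f$ used above. It allows the target function to change in every round, provided that it only decreases.

**Lemma 3 (Energy of a monotone moving target).** *Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_L$ be $\sigma$-fields, and let $1\ge v_1\ge\dots\ge v_L\ge0$ be random variables, not necessarily adapted. Put $g_l=\mathbb E[v_l\mid\mathcal F_l]-\mathbb E[v_l\mid\mathcal F_{l-1}]$. Then $\sum_l\|g_l\|^2\le4$.*

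*Proof.* The partial sums $G_l=g_1+\dots+g_l$ form a martingale. Write $\Sigma=\sum_l\|g_l\|^2=\|G_L\|^2$ and $v_{L+1}=0$. Since $g_l$ is an orthogonal projection of $v_l$, summation by parts gives

$$\Sigma=\sum_l\mathbb E[g_lv_l]=\mathbb E\sum_lG_l\,(v_l-v_{l+1}).$$

The weights $v_l-v_{l+1}$ are nonnegative and sum to at most $1$. By Doob's $L^2$ maximal inequality,

$$\Sigma\le\mathbb E\max_l|G_l|\le2\|G_L\|=2\sqrt\Sigma.\qquad∎$$

Fix $Z$ with $|Z|\le k$, and suppose that Algorithm 2 runs for $L\ge1$ rounds. Let $B_l$ be the block asked about in round $l$. Put $J_l=B_1\cup\dots\cup B_l$ and $C_l=Z\cap J_{l-1}$. The blocks are disjoint, and $V^{C_l}$ is nonincreasing in $l$. Lemma 2 applies to $C_l\subseteq C_l\cup B_l$, so

$$\frac Lm<\sum_{l=1}^L\|(E_{C_l\cup B_l}-E_{C_l})V^{C_l}\|^2.\tag{2}$$

Each round asks at most $k$ questions. It remains to bound the right side of (2).

**Independent features.** Since $(C_l\cup B_l)\cap J_{l-1}=C_l$, we have

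$$E_{C_l\cup B_l}-E_{C_l}=E_{C_l\cup B_l}(E_{J_l}-E_{J_{l-1}}).$$

The right side of (2) is thus at most $\sum_l\|(E_{J_l}-E_{J_{l-1}})V^{C_l}\|^2$, which is at most $4$ by Lemma 3. Hence $L<4m$.

**Redundancy at most $\kappa$.** Let $p=\lceil\log_2k\rceil$. The sets $C_l$ take at most $k+1$ distinct values. List them as $K_0\subseteq K_1\subseteq\dots\subseteq K_{2^p}$, repeating the last one if necessary. Put

$$u_j=V^{K_j},\qquad \xi_j=u_j-E_{K_j}u_j.$$

If $C_l=K_j$, the $l$-th term of (2) equals $\|E_{K_j\cup B_l}\xi_j\|^2$.

For each dyadic interval $I=[i,i')\subseteq[0,2^p)$, define $\phi_I=\xi_i-\xi_{i'}$ and $K_I=K_i$. Introduce one extra index $*$, with $\phi_*=\xi_{2^p}$ and $K_*=K_{2^p}$. For every index $I$, including $*$, we have $E_{K_I}\phi_I=0$.

The interval $[j,2^p)$ is a disjoint union of dyadic intervals, with at most one of each of the $p+1$ possible lengths. Hence $\xi_j$ is a sum of at most $p+2$ terms $\phi_I$, each with $K_I\supseteq K_j$. For each such term,

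$$\|E_{K_j\cup B_l}\phi_I\|\le\|E_{K_I\cup B_l}\phi_I\|=\|(E_{K_I\cup B_l}-E_{K_I})\phi_I\|.$$

Apply Cauchy–Schwarz to these terms, sum over $l$, and use Definition 1 once for each $I$. This bounds the right side of (2) by

$$(p+2)\,\kappa\sum_I\|\phi_I\|^2.\tag{3}$$

Clearly $\|\phi_*\|\le1$. For $I=[i,i')$, write

$$\phi_I=(\mathrm{Id}-E_{K_i})(u_i-u_{i'})+(E_{K_{i'}}-E_{K_i})u_{i'}.$$

Consider all dyadic intervals of one length. The differences $u_i-u_{i'}$ are nonnegative and sum to at most $1$, so the squared norms of the first parts sum to at most $1$. By Lemma 3, the squared norms of the second parts sum to at most $4$. By Minkowski's inequality, each length contributes at most $(1+2)^2=9$ to $\sum_I\|\phi_I\|^2$.

Therefore (3) is at most $(p+2)\kappa(1+9(p+1))\le9\kappa(p+2)^2$. Since $p+2=\lceil\log_24k\rceil$, the claim follows. ∎

## Appendix D. Lower bounds

**Lemma 4 (One pivotal bit).** *For $q\in(0,1)$ and $c=c(q)$,*

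$$\Pr(\mathrm{Bin}(m,q)\le c)-\Pr(1+\mathrm{Bin}(m-1,q)\le c)\ge\frac{1-q}{\sqrt{1+12(m-1)q(1-q)}}.$$

*Proof.* Conditioning on one bit shows that the left side equals $(1-q)M$, where $M=\Pr(\mathrm{Bin}(m-1,q)=c)$. Adding an independent uniform variable on $[0,1]$ to $\mathrm{Bin}(m-1,q)$ gives a density bounded by $M$. Such a density has variance at least $1/(12M^2)$, the minimum being attained by a uniform law. Thus $(m-1)q(1-q)+1/12\ge1/(12M^2)$. ∎

### D.1 Proof of Theorem 1: lower bound

Use the threshold domain with $m=1+\lfloor(1-\alpha)/(384\alpha\varepsilon^2)\rfloor$. Since $\varepsilon\le(1-\alpha)/6$,

$$1+12(m-1)\alpha(1-\alpha)\le\frac{(1-\alpha)^2}{\varepsilon^2}\Big(\frac1{36}+\frac1{32}\Big)<\frac{(1-\alpha)^2}{16\varepsilon^2}.$$

So the bound in Lemma 4 at $q=\alpha$ exceeds $4\varepsilon$.

Let $k\ge2$, and let $Z_0$ contain only the address. By symmetry among the groups, $R(Z_0)=\mathbb Ef$. Suppose a dialogue asks at most $(k-1)m$ questions when the true set is $Z_0$. Then at least $k-1$ groups contain an unasked bit. Choose one such bit from each of $k-1$ groups, and add these bits to $Z_0$ to form $Z$. The dialogue receives the same answers under $Z$ and $Z_0$.

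If the address points to a chosen group, let $w$ be $1/\alpha$ times that group's chosen bit. Otherwise let $w=1$. Then $w\in\mathcal W_Z$. The address points to a chosen group with probability $1/2$, so Lemma 4 gives $R(Z_0)-R(Z)>2\varepsilon$. The dialogue is therefore inaccurate on one of the two sets.

For $k=1$, comparing $\emptyset$ with each singleton shows that all $m$ bits must be asked about. In both cases the cost is at least $km/2$, which proves the claim. ∎

### D.2 Proof of Theorem 2(b) and (c)

Use the survival domain. Its redundancy is at most $\kappa$ by Appendix E. The value $R(\emptyset)$ is the nominal value.

Suppose a dialogue asks at most $\kappa km$ questions when every answer is "no". Each group has $\kappa m$ features, so at least $k$ of the $2k$ groups contain an unasked feature. Let $Z$ consist of one unasked feature from each of $k$ such groups. The dialogue cannot distinguish $Z$ from $\emptyset$.

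Consider the following shift. If the address points to a chosen group whose chosen bit is alive, condition the transition on that bit surviving. Otherwise, leave the transition unchanged. The likelihood ratio depends on $s'$ only through $s'_Z$ and is at most $1/\alpha$. So the shift is admissible, and its value is an upper bound on $R(Z)$.

With probability $1/2$, the address points to a chosen group. The number of survivors in that group at time $t$ is then $1+\mathrm{Bin}(m-1,\alpha^t)$ instead of $\mathrm{Bin}(m,\alpha^t)$. By Lemma 4,

$$\begin{aligned}R(\emptyset)-R(Z)&\ge\frac{1-\gamma}2\sum_{t=1}^H\frac{\gamma^t(1-\alpha^t)}{\sqrt{1+12m\alpha^t}}\\&\ge\frac{(1-\gamma)(1-\alpha)}{2\sqrt{13}}\sum_{t=1}^H\gamma^t\min\{1,(m\alpha^t)^{-1/2}\}.\end{aligned}$$

Since $2\sqrt{13}<8$, we can choose $H$ so that this exceeds $(1-\gamma)(1-\alpha)\Psi(m)/8\ge2\varepsilon$. This proves (b).

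For (c), use a single group. The same calculation gives $R(\emptyset)-R(\{i\})>2\varepsilon$ for each of its $\kappa m$ features $i$. Suppose a randomized dialogue asks at most $\kappa m/4$ questions. Under $Z=\emptyset$, some such $i$ is asked about with probability at most $1/4$. The laws of the output under $\emptyset$ and $\{i\}$ are then within total variation distance $1/4$. They cannot both be accurate with probability $2/3$. ∎

### D.3 Proof of Corollary 1

We have $\tau=\lfloor\log m/\log(1/\alpha)\rfloor$. Summing the geometric series in (1) gives, as $m\to\infty$,

$$\Psi(m)\asymp\begin{cases}m^{-1/2}&\text{if }\alpha>\gamma^2,\\ m^{-1/2}\log m&\text{if }\alpha=\gamma^2,\\ m^{-\log\gamma/\log\alpha}&\text{if }\alpha<\gamma^2.\end{cases}$$

Apply Theorem 2(a) with the smallest $m$ that it permits and Theorem 2(b) with the largest. Both are of order $N(k,\varepsilon)/k$. ∎

### D.4 Proof of Theorem 3

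Use the multiplexer domain. For $u\in[n]^t$, let

$$Z_u=\{x_{j,i}:\ j\in[t],\ 0\le i\le n,\ i\ne u_j\}.$$

This set has $tn\le k-1$ elements. Let $Z$ be either $Z_u$ or $Z_u\cup\{y_u\}$.

We claim that at time $t+1-j$, when the table $b_j$ has just been determined,

$$V^Z=e_j-(\gamma\lambda)^j\,b_j(u_1,\dots,u_j),$$

where the constant $e_j$ is the same for both choices of $Z$. For $j=0$, this holds with $e_0=1$.

Assume the claim for $j-1$. The next transition draws the bits $x_{j,\cdot}$, and the next value depends on them only through the uniform bit $b=b_{j-1}(u_1,\dots,u_{j-1})$. There are two cases.

- If $b_j(u_1,\dots,u_j)=0$, the parity defining $b$ includes $x_{j,u_j}$. Then $b$ is independent of the features in $Z$, and every admissible shift leaves $\Pr(b=1)=1/2$.
- If $b_j(u_1,\dots,u_j)=1$, then $b$ is a function of the features in $Z$. The worst shift raises $\Pr(b=1)$ to $\min\{1,1/(2\alpha)\}=1/2+\lambda$.

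Hence the value is

$$\gamma\Big[e_{j-1}-(\gamma\lambda)^{j-1}\big(\tfrac12+\lambda\,b_j(u_1,\dots,u_j)\big)\Big],$$

which proves the claim.

At step $1$, the same two cases apply to $b_t(u)=y_u$, according to whether $y_u\in Z$. Therefore

$$R(Z_u)-R(Z_u\cup\{y_u\})=(\gamma\lambda)^{t+1}>2\varepsilon.$$

A questionnaire that omits $y_u$ cannot distinguish these two sets. So it must contain all $n^t$ leaves. ∎

## Appendix E. Remaining proofs

**Proof of Theorem 4.** If $\tau=0$, output $R(\emptyset)$, which is accurate by Lemma 2. Otherwise, start from $C=\emptyset$ and proceed in phases.

In the phase with $|C|=j$, put $v=V^C$ and run at most

$$M_j=\lceil m\log((j+1)(j+2)/\zeta)\rceil$$

independent trials. A trial draws $T\subseteq[d]$ with probability $\|v_T\|^2$, where $v_T$ is the Hoeffding component under $\nu$. These probabilities sum to $\|v\|^2\le1$, and the remaining mass is assigned to $T=\emptyset$. If $T\not\subseteq C$, ask about one feature of $T\setminus C$. If the answer is "yes", add that feature to $C$ and begin the next phase. If no trial in the phase produces a "yes", output $R(C)$.

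There are at most $|Z|+1$ phases, which gives the bound on the number of questions. If $R(C)-R(Z)>\Psi(m)$, then Lemma 2 gives

$$\Pr(T\subseteq Z,\ T\not\subseteq C)=\|(E_Z-E_C)v\|^2>1/m.$$

Every such draw produces a "yes". So phase $j$ ends with an inaccurate output with probability at most $e^{-M_j/m}\le\zeta/((j+1)(j+2))$. Summing over $j\ge0$ gives $\zeta$. ∎

**Redundancy of copies.** Suppose the features are copies of independent variables, with at most $\kappa$ copies of each. Let $\bar C$ be the set of variables with a copy in $C$, and decompose $f$ with respect to the underlying variables. Then $(E_{C\cup B_l}-E_C)f$ is the sum of $f_T$ over $T\subseteq\bar C\cup\bar B_l$ with $T\not\subseteq\bar C$. Each such $T$ contains a variable outside $\bar C$, and that variable lies in at most $\kappa$ of the sets $\bar B_l$. Hence each $\|f_T\|^2$ is counted at most $\kappa$ times in Definition 1.

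**Redundancy under bounded correlation.** This argument follows Bradley [18]. Let $g_l=(E_{C\cup B_l}-E_C)f$. Assign independent uniform signs to the indices, and let $G_+$ and $G_-$ be the sums of $g_l$ over the two sign classes. Given $X_C$, these are centered functions of disjoint groups of features. Thus $|\langle G_+,G_-\rangle|\le\beta\|G_+\|\|G_-\|$, and

$$\Big\|\sum_lg_l\Big\|^2\le(1+\beta)\big(\|G_+\|^2+\|G_-\|^2\big)\le\frac{1+\beta}{1-\beta}\|G_+-G_-\|^2.$$

Averaging over the signs replaces $\|G_+-G_-\|^2$ by $\sum_l\|g_l\|^2$. Combining this with

$$\sum_l\|g_l\|^2=\Big\langle f,\sum_lg_l\Big\rangle\le\|f\|\,\Big\|\sum_lg_l\Big\|$$

gives redundancy at most $(1+\beta)/(1-\beta)$.

**Proof of Remark 1.** For $v$ with values in $[0,1]$, the variational formula for conditional value-at-risk [19] reads

$$\rho_Z(v)=\max_{\theta\in[0,1]}\Big\{\theta-\frac1\alpha\sum_z\Big(\sum_{x:\,x_Z=z}P(x)(\theta-v(x))\Big)_+\Big\}.$$

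This expression is $(1/\alpha)$-Lipschitz in $P$ for the $\ell_1$ norm. By contraction, the estimated robust values satisfy $|\widehat R(Z)-R(Z)|\le\varepsilon'$ for all $Z$ simultaneously.

Every block asked about therefore has $R(C)-R(C\cup B)>\varepsilon$ in the true model, which is all that Appendix C uses. At termination, $0\le\widehat R(C)-\widehat R(Z)\le\varepsilon+2\varepsilon'$. Hence $|\widehat R(C)-R(Z)|\le\varepsilon+3\varepsilon'$. ∎
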